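# Root-n observed information in smooth semi-parametric models

Claude

*Autonomous unpublished manuscript*

We study how accurately the efficient information matrix can be estimated from the values of a profile likelihood. Suppose that the maximum likelihood estimator is consistent, that the log-likelihood is analytic along the Kullback–Leibler least favourable curve, and that the usual conditions for a nuisance rate $n^{-r}$ hold uniformly along this curve. We show that, for every $r>1/4$, a high-order difference of the profile likelihood is $\sqrt n$-consistent and asymptotically normal, with a tuning that does not depend on $r$. The best earlier error bound, obtained under less smoothness, is $n^{-r}$. For every degree of smoothness we also determine the best worst-case rate among estimators that use only the profile likelihood. In Cox's model for current status data, under standard conditions together with a positive baseline hazard and a Lipschitz condition on the covariate distribution, a five-point difference improves the rate from $n^{-1/3}$ to $n^{-1/2}$.

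*Keywords:* least favourable curve; minimax rate; numerical differentiation; profile likelihood; standard errors

## 1. Introduction

Standard errors for a semi-parametric maximum likelihood estimator are computed from an estimate of the efficient information matrix. This matrix is defined through a projection on an infinite-dimensional space and often has no usable formula. In a parametric model one would take the observed information, which is $\sqrt n$-consistent and asymptotically normal. In this paper we ask whether the profile likelihood gives an equally accurate estimator when the nuisance parameter converges more slowly than $n^{-1/2}$.

Let $X_1,\ldots,X_n$ be a sample from a distribution $P_0$ with parameter $(\theta_0,\eta_0)\in\Theta\times H$, where $\Theta\subset\mathbb R^p$. The profile likelihood is

$$\mathbb M_n(\theta)=\sup_{\eta\in H}\frac1n\sum_{i=1}^n\log\mathrm{lik}(\theta,\eta)(X_i).\tag{1.1}$$

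We write $\hat\theta$ for a point of maximum of $\mathbb M_n$, and $\tilde I_0$ for the efficient information matrix. Murphy and van der Vaart (1999, Theorem 2.1) prove that the quotient

$$-2\,\frac{\mathbb M_n(\hat\theta+hv)-\mathbb M_n(\hat\theta)}{h^2}\tag{1.2}$$

converges in probability to $v^{\mathrm T}\tilde I_0v$ if $h\to0$ no faster than $n^{-1/2}$. They assume that $\hat\theta$ is efficient, and that through every parameter there passes an approximately least favourable submodel satisfying empirical process conditions and a 'no-bias' condition. Murphy and van der Vaart (2000) obtain the same conclusion from a quadratic expansion of $\mathbb M_n$. The method is in routine use, typically with $h$ of order $n^{-1/2}$; see, for instance, Zeng *et al.* (2016). Andresen and Spokoiny (2014) give finite-sample expansions for profile estimators, and Hirose (2016) treats models in which the profile likelihood can be differentiated directly.

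The sharpest general results on the accuracy of (1.2) that we know are due to Cheng and Kosorok (2008a; 2008b); see also Cheng (2013). If the nuisance parameter converges at rate $n^{-r}$, with $1/4<r\le1/2$, then their expansion bounds the error of (1.2) by

$$O_P\big(h+n^{-r}+n^{-2r}h^{-1}+n^{-2r-1/2}h^{-2}\big).$$

This is $O_P(n^{-r})$ for the best step size. It gives the rate $n^{-1/2}$ only if the nuisance parameter has this rate itself, and it gives no limit distribution. For Cox's model with current status data the bound is $n^{-1/3}$.

There is a simple reason to expect that more is possible. Let $\eta_\theta$ maximize the expected log-likelihood for fixed $\theta$. The curve $\theta\mapsto(\theta,\eta_\theta)$ is least favourable (Severini and Wong 1992; Slud and Vonta 2005). The profile likelihood is the log-likelihood of this parametric model plus an *excess*, which is the gain from fitting $\eta$ to the data. The excess should be of order $n^{-2r}$ on a whole fixed neighbourhood of $\theta_0$, even though the model with $\theta\neq\theta_0$ held fixed is misspecified. We may then differentiate over a wide window, which reduces the effect of the excess, and remove the resulting discretization error by a formula of high order.

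Our main purpose is to prove this and to show that the resulting rates are optimal. Suppose that $\hat\theta$ is consistent, that the log-likelihood is analytic along the curve, and that the excess is uniformly $O_P(n^{-2r})$ for some $r>1/4$. From $O(\log n)$ values of $\mathbb M_n$ around $\hat\theta$ we construct an estimator $\hat I_n$ such that

$$\hat I_n=J_n+o_P(n^{-1/2}),$$

where $J_n$ is the ordinary observed information of the unknown parametric model $\theta\mapsto(\theta,\eta_\theta)$. In particular, $\sqrt n(\hat I_n-\tilde I_0)$ is asymptotically normal. This result needs no submodels through the estimated nuisance parameter, no no-bias condition and no asymptotic normality of $\hat\theta$.

The smoothness of the curve is an assumption that the results on (1.2) quoted above do not make, so the two sets of conditions are not nested. We quantify its role. For every degree of smoothness we give a rate for $\hat I_n$, and show that no function of the profile likelihood attains a better rate uniformly over the models that satisfy our conditions.

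Several of the tools are borrowed. Balancing discretization error against noise is a classical problem of approximation theory (Stechkin 1967), and Hong *et al.* (2015) use higher-order differences to reduce the bias of numerical derivatives of sample criteria. Our bounds on the excess adapt the rate theorem and the 'sandwich' argument of Murphy and van der Vaart (1999), centring them at $\eta_\theta$ instead of $\eta_0$.

Section 2 contains the main theorem, and Section 3 gives two ways of bounding the excess. The lower bound is proved in Section 4. In Sections 5 and 6 we verify the conditions for partially linear binary regression and for Cox's model with current status data.

We write $Pf=\int f\,\mathrm dP$, and use $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$ for the empirical process. The norm of $L_2(P_0)$ is $\|\cdot\|_2$, and $N_{[\,]}$ denotes bracketing numbers for this norm. The symbol $\lesssim$ means smaller than, up to a positive constant that does not depend on $n$ or on the running parameters. Probabilities and expectations are outer ones where necessary.

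## 2. Main result

Let $B\subset\Theta$ be the closed ball of radius $b\in(0,1]$ around $\theta_0$. Given measurable functions $m_\theta$, $\theta\in B$, write

$$\mathbb M_n(\theta)=Q_n(\theta)+R_n(\theta),\qquad Q_n(\theta)=\mathbb P_nm_\theta .$$

In applications $m_\theta=\log\mathrm{lik}(\theta,\eta_\theta)$ and $R_n$ is the excess, but only the following three properties are used. Dots denote derivatives with respect to $\theta$.

First, the family is least favourable in the sense that

$$P_0\dot m_{\theta_0}=0,\qquad -P_0\ddot m_{\theta_0}=\tilde I_0,\qquad \tilde I_0\text{ is positive definite}.\tag{2.1}$$

Second, for some $q\in\{1,2,\ldots,\infty\}$ and $P_0$-almost every $x$, the map $\theta\mapsto m_\theta(x)$ is $q+2$ times continuously differentiable and, for every integer $1\le k\le q+2$,

$$\sup_{\theta\in B}\|m^{(k)}_\theta(x)\|\le k!\,b^{-k}L(x),\qquad P_0L^2<\infty .\tag{2.2}$$

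Here $\|m_\theta^{(k)}\|$ is the largest absolute value of a $k$th derivative along a unit vector. For $q=\infty$ this is a condition of analyticity.

Third, for some $\gamma\in[0,1]$ and positive numbers $\rho_n\to0$,

$$A_n:=\sup_{\theta\ne\theta'\in B}\frac{|R_n(\theta)-R_n(\theta')|}{\|\theta-\theta'\|^\gamma}=O_P(\rho_n).\tag{2.3}$$

One should think of $\rho_n$ as the square of the nuisance rate. The case $\gamma=0$ only asks that $R_n$ be uniformly small. The case $\gamma=1$ corresponds to a no-bias condition along the curve.

To define the estimator, take a step $h>0$ and an integer $N\ge1$, and put

$$w_j=2(-1)^{j-1}\frac{(N!)^2}{(N-j)!\,(N+j)!},\qquad j=1,\ldots,N.$$

The classical central differences of a function $f$ on $2N+1$ points are

$$\mathrm D_1f=\sum_{j=1}^Nw_j\frac{f(jh)-f(-jh)}{2jh},\qquad \mathrm D_2f=\sum_{j=1}^Nw_j\frac{f(jh)-2f(0)+f(-jh)}{(jh)^2}.$$

We apply them to $f_{\theta,v}(t)=\mathbb M_n(\theta+tv)$. With $e_1,\ldots,e_p$ the unit vectors, let $\hat S_n(\theta)$ be the vector with coordinates $\mathrm D_1f_{\theta,e_i}$. Let $\hat I_n(\theta)$ be the symmetric matrix determined by

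$$v^{\mathrm T}\hat I_n(\theta)v=-\mathrm D_2f_{\theta,v},\qquad v=e_i\ \text{ or }\ v=(e_i+e_j)/\sqrt2,\ i<j.$$

If $\gamma=1$, then we can use $\hat I_n(\hat\theta)$. For smaller $\gamma$ the point $\hat\theta$ may be too inaccurate as a centre, and we first move it by one Newton step, to

$$\check\theta=\hat\theta+\hat I_n(\hat\theta)^{-1}\hat S_n(\hat\theta).$$

Finally, let $\bar\theta$ be the stationary point of $Q_n$ nearest to $\theta_0$, and let $J_n=-\ddot Q_n(\bar\theta)$. The proof shows that these quantities are well defined with probability tending to one.

**Theorem 2.1.** *Suppose that (2.1)–(2.3) hold and that $\hat\theta-\theta_0\xrightarrow{\mathrm P}0$. Let $h=h_n\to0$. If $q<\infty$, let $N\ge q/2$ be fixed and put $\beta_n=h^q$. If $q=\infty$, let $N=N_n\le b/(4h)$ and put $\beta_n=(2Nh/b)^{2N}$. Assume that*

$$\varepsilon_n:=\beta_n+\rho_nh^{\gamma-2}\to0 .$$

*(i) We have $\hat I_n(\check\theta)=J_n+O_P(\varepsilon_n)$ and $J_n=\tilde I_0+O_P(n^{-1/2})$.*

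*(ii) If $\gamma=1$, then also $\hat I_n(\hat\theta)=J_n+O_P(\varepsilon_n)$, and for fixed $v$ the quotient (1.2) equals $v^{\mathrm T}J_nv+O_P(h+\rho_n/h)$.*

*(iii) If $\sqrt n\,\varepsilon_n\to0$, then*

$$\sqrt n\big(\hat I_n(\check\theta)-\tilde I_0\big)=\mathbb G_n\varphi+o_P(1),\qquad \varphi=-\ddot m_{\theta_0}-\sum_{i=1}^p\big(\tilde I_0^{-1}\dot m_{\theta_0}\big)_i\,P_0\,\partial_i\ddot m_{\theta_0},\tag{2.4}$$

*where $\partial_i=\partial/\partial\theta_i$. Thus the left side is asymptotically normal with mean zero. If $\gamma=1$, the same holds for $\hat I_n(\hat\theta)$.*

*Assertions (i) and (ii) remain true if the model and $P_0$ change with $n$, provided that $p,q,\gamma,b$ are fixed and that $P_0L^2$ and $\|\tilde I_0^{-1}\|$ are bounded.*

**Proof.** We begin with two deterministic bounds. Direct calculation gives $w_j=\prod_{i\ne j}i^2/(i^2-j^2)$. Hence the $w_j$ are the Lagrange weights that recover the value at zero of a polynomial of degree less than $N$ from its values at $h^2,(2h)^2,\ldots,(Nh)^2$. For a polynomial $f$, the quotients $(f(t)-f(-t))/(2t)$ and $(f(t)-2f(0)+f(-t))/t^2$ are polynomials in $t^2$. Therefore $\mathrm D_1f=f'(0)$ if $f$ has degree at most $2N$, and $\mathrm D_2f=f''(0)$ if $f$ has degree at most $2N+1$.

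The weights alternate in sign, and $2>|w_1|>\cdots>|w_N|$. Subtracting Taylor polynomials, we obtain for $1\le s\le2N$

$$|\mathrm D_1f-f'(0)|\le2N(Nh)^s\frac{\sup|f^{(s+1)}|}{(s+1)!},\qquad |\mathrm D_2f-f''(0)|\le4N(Nh)^s\frac{\sup|f^{(s+2)}|}{(s+2)!},\tag{2.5}$$

with suprema over $[-Nh,Nh]$.

Suppose instead only that $|f(t)-f(t')|\le A|t-t'|^\gamma$. The numbers $a_j=f(jh)-2f(0)+f(-jh)$ satisfy $a_0=0$ and $|a_j-a_{j-1}|\le2Ah^\gamma$. By partial summation,

$$h^2\,\mathrm D_2f=\sum_{k=1}^N(a_k-a_{k-1})\sum_{j=k}^N\frac{w_j}{j^2}.$$

The inner sum is alternating with decreasing terms, so its absolute value is at most $2/k^2$. The same argument applies to $\mathrm D_1f$, with inner sums bounded by $1/k$. For $Nh\le1$ this gives

$$|\mathrm D_1f|\le2NAh^{\gamma-1}\le2Ah^{\gamma-2},\qquad|\mathrm D_2f|\le7Ah^{\gamma-2}.\tag{2.6}$$

The final bounds do not depend on $N$.

Let $L_n=\mathbb P_nL$. Apply (2.5) to $t\mapsto Q_n(\theta+tv)$, with $s=q$ if $q<\infty$ and $s=2N$ otherwise. By (2.2) both errors are at most $4b^{-2}N(Nh/b)^sL_n\lesssim\beta_nL_n$. Apply (2.6) to $t\mapsto R_n(\theta+tv)$. For large $n$ we conclude that

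$$\sup_{\|\theta-\theta_0\|\le b/2}\Big(\|\hat S_n(\theta)-\dot Q_n(\theta)\|+\|\hat I_n(\theta)+\ddot Q_n(\theta)\|\Big)\lesssim L_n\beta_n+A_nh^{\gamma-2}=O_P(\varepsilon_n).\tag{2.7}$$

Next we locate $\bar\theta$ and $\hat\theta$. By (2.1), (2.2) and Chebyshev's inequality,

$$\dot Q_n(\theta_0)=O_P(n^{-1/2}),\qquad\ddot Q_n(\theta_0)=-\tilde I_0+O_P(n^{-1/2}),\qquad L_n=P_0L+O_P(n^{-1/2}).$$

The maps $\dot Q_n$ and $\ddot Q_n$ are Lipschitz on $B$ with constants $\lesssim L_n$. Hence there are a constant $c>0$ and a ball $B'\subset B$ of fixed radius around $\theta_0$ such that, with probability tending to one, all eigenvalues of $-\ddot Q_n$ exceed $2c$ on $B'$. On this event

$$Q_n(\theta)-Q_n(\theta_0)\le\dot Q_n(\theta_0)^{\mathrm T}(\theta-\theta_0)-c\|\theta-\theta_0\|^2,\qquad\theta\in B'.$$

The maximizer of $Q_n$ over $B'$ is therefore $\theta_0+O_P(n^{-1/2})$. With probability tending to one it is interior, and it is then the only stationary point in $B'$, so that it equals $\bar\theta$. It follows that $J_n=\tilde I_0+O_P(n^{-1/2})$.

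Since $\hat\theta$ is consistent, with probability tending to one

$$0\le\mathbb M_n(\hat\theta)-\mathbb M_n(\bar\theta)\le-c\|\hat\theta-\bar\theta\|^2+A_n\|\hat\theta-\bar\theta\|^\gamma .$$

Consequently,

$$\|\hat\theta-\bar\theta\|=O_P\big(\rho_n^{1/(2-\gamma)}\big).\tag{2.8}$$

In particular, $\|\hat\theta-\bar\theta\|^2=O_P(\rho_n)=O_P(\varepsilon_n)$. Using (2.7) twice, and $\dot Q_n(\bar\theta)=0$, we find

$$\hat S_n(\hat\theta)=\dot Q_n(\hat\theta)+O_P(\varepsilon_n)=\ddot Q_n(\hat\theta)(\hat\theta-\bar\theta)+O_P(\varepsilon_n)=-\hat I_n(\hat\theta)(\hat\theta-\bar\theta)+O_P(\varepsilon_n).$$

By (2.7) also $\hat I_n(\hat\theta)=\tilde I_0+o_P(1)$, so that its inverse is bounded in probability. Thus $\check\theta=\bar\theta+O_P(\varepsilon_n)$. Another application of (2.7), with the Lipschitz property of $\ddot Q_n$, completes the proof of (i).

If $\gamma=1$, then $\hat\theta=\bar\theta+O_P(\rho_n)$ by (2.8), and the last step applies to $\hat\theta$ itself. Furthermore, by Taylor's theorem and (2.3), the quotient (1.2) equals

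$$-2h^{-1}v^{\mathrm T}\dot Q_n(\hat\theta)-v^{\mathrm T}\ddot Q_n(\hat\theta)v+O_P(h+\rho_n/h).$$

Here $\dot Q_n(\hat\theta)=O_P(\rho_n)$ and $-\ddot Q_n(\hat\theta)=J_n+O_P(\rho_n)$, which proves (ii). So far the constants have depended on the model only through the quantities listed in the last sentence of the theorem. This proves that sentence.

For (iii), expansion of the equation $\dot Q_n(\bar\theta)=0$ gives $\sqrt n(\bar\theta-\theta_0)=\tilde I_0^{-1}\mathbb G_n\dot m_{\theta_0}+o_P(1)$. Also

$$\sqrt n(J_n-\tilde I_0)=-\mathbb G_n\ddot m_{\theta_0}-\sum_{i=1}^p\sqrt n(\bar\theta-\theta_0)_i\int_0^1\mathbb P_n\,\partial_i\ddot m_{\theta_0+t(\bar\theta-\theta_0)}\,\mathrm dt .$$

The third derivatives are continuous on the compact set $B$ and have an integrable envelope. By the uniform law of large numbers, the integral converges in probability to $P_0\partial_i\ddot m_{\theta_0}$. Hence (2.4) holds for $J_n$, and (iii) follows from (i) and (ii). □

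Balancing the two terms of $\varepsilon_n$ leads to the rate

$$\varepsilon_n^*=\begin{cases}\rho_n^{\,q/(q+2-\gamma)},&q<\infty,\\[2pt] \rho_n\big(\log(1/\rho_n)\big)^{2-\gamma},&q=\infty.\end{cases}\tag{2.9}$$

**Corollary 2.2.** *Suppose that (2.1)–(2.3) hold and that $\hat\theta$ is consistent.*

*(i) If $q<\infty$, take a fixed $N\ge q/2$ and $h=\rho_n^{1/(q+2-\gamma)}$. If $q=\infty$, take $N=\lceil\log(1/\rho_n)\rceil$ and $h=b/(4N)$. Then*

$$\hat I_n(\check\theta)=J_n+O_P(\varepsilon_n^*)=\tilde I_0+O_P(n^{-1/2}+\varepsilon^*_n).$$

*This also holds for models that change with $n$ as in Theorem 2.1.*

*(ii) If $q=\infty$ and $\rho_n=O(n^{-2r})$ for some $r>1/4$, then (2.4) holds for*

$$N=\lceil\log n\rceil,\qquad h=(\log n)^{-2}.\tag{2.10}$$

**Proof.** For finite $q$, both terms of $\varepsilon_n$ equal $\varepsilon_n^*$. For $q=\infty$ we have $\beta_n=4^{-N}\le\rho_n$ and $\rho_nh^{\gamma-2}\lesssim\varepsilon_n^*$. Under (2.10), eventually $Nh\le b/4$, and then $\varepsilon_n\le n^{-1}+\rho_n(\log n)^4=o(n^{-1/2})$. □

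The choice (2.10) uses no knowledge of $r$, $\gamma$ or $b$. A small fixed $N$ is often enough as well. The table lists some cases for $\gamma=1$ and $\rho_n=n^{-2r}$. Its first line is the rate of Cheng and Kosorok (2008b).

| $q$ | Scheme | $\varepsilon_n^*$ | $\varepsilon_n^*=o(n^{-1/2})$ for |
|---|---|---|---|
| $1$ | the quotient (1.2) | $n^{-r}$ | $r>1/2$ |
| $2$ | three points | $n^{-4r/3}$ | $r>3/8$ |
| $4$ | five points | $n^{-8r/5}$ | $r>5/16$ |
| $\infty$ | $O(\log n)$ points | of order $n^{-2r}\log n$ | $r>1/4$ |

For fixed $N$, the estimator $-\mathrm D_2f_{\hat\theta,v}$ is a linear combination of quotients (1.2) with coefficients that sum to one. Hence $\hat I_n(\hat\theta)$ is still consistent under the conditions of Murphy and van der Vaart (1999), should (2.2) fail.

We do not claim that the variance of $\varphi$ is the information bound for estimating $\tilde I_0$. Already in parametric models the observed information and the estimated expected information can differ at order $n^{-1/2}$ (Efron and Hinkley 1978). The theorem shows that the profile likelihood reproduces the former.

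## 3. Rates of convergence

In this section we give two methods for verifying (2.3). We take $m_\theta=\log\mathrm{lik}(\theta,\eta_\theta)$ for given elements $\eta_\theta\in H$, and put

$$m_{\theta,\eta}=\log\mathrm{lik}(\theta,\eta)-m_\theta .$$

Then $m_{\theta,\eta_\theta}=0$ and $R_n(\theta)=\sup_\eta\mathbb P_nm_{\theta,\eta}\ge0$.

The first method uses only the conditions by which rates of $M$-estimators are usually derived. Suppose that there are non-negative numbers $d_\theta(\eta)$, a positive sequence $\delta_n\to0$ and an exponent $\nu<2$ such that

$$P_0m_{\theta,\eta}\lesssim-d^2_\theta(\eta),\qquad\theta\in B,\ \eta\in H,\tag{3.1}$$

$$\mathrm E\sup_{\theta\in B,\ d_\theta(\eta)\le\delta}|\mathbb G_nm_{\theta,\eta}|\lesssim\sqrt n\,\delta_n^2\,(\delta/\delta_n)^\nu,\qquad\delta\ge\delta_n.\tag{3.2}$$

The next proof is the standard peeling argument, as in Theorem 3.2 of Murphy and van der Vaart (1999). Their bound contains a term $\|\theta-\theta_0\|$, which is absent here because $\eta$ is compared with $\eta_\theta$.

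**Theorem 3.1.** *Under (3.1) and (3.2),*

$$\sup\{d_\theta(\eta):\theta\in B,\ \eta\in H,\ \mathbb P_nm_{\theta,\eta}\ge0\}=O_P(\delta_n),\qquad\sup_{\theta\in B}R_n(\theta)=O_P(\delta_n^2).$$

*In particular, (2.3) holds with $\gamma=0$ and $\rho_n=\delta_n^2$.*

**Proof.** If $\mathbb P_nm_{\theta,\eta}\ge0$ and $2^{j-1}\delta_n<d_\theta(\eta)\le2^j\delta_n$, then $\mathbb G_nm_{\theta,\eta}\gtrsim\sqrt n\,4^j\delta_n^2$ by (3.1). By (3.2) and Markov's inequality, the probability that such a pair exists for some $j>k$ is bounded by a multiple of $\sum_{j>k}2^{j(\nu-2)}$. This tends to zero as $k\to\infty$, uniformly in $n$, which proves the first assertion.

The supremum defining $R_n(\theta)$ may be restricted to those $\eta$ for which $\mathbb P_nm_{\theta,\eta}\ge0$. Since $P_0m_{\theta,\eta}\le0$, outside the event just considered we have

$$\sup_{\theta\in B}R_n(\theta)\le n^{-1/2}\sup_{\theta\in B,\ d_\theta(\eta)\le2^k\delta_n}|\mathbb G_nm_{\theta,\eta}|.$$

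For fixed $k$ the right side is $O_P(\delta_n^2)$, by (3.2). □

The following lemma verifies (3.2) in our examples. We shall also apply it to score functions.

**Lemma 3.2.** *Let $H$ be a uniformly bounded class of real functions on the sample space that contains every $\eta_\theta$, with $\log N_{[\,]}(\xi,H)\lesssim\xi^{-\alpha}$ for some $0<\alpha<2$. Let $g_{\theta,\eta}$ be measurable functions such that $g_{\theta,\eta_\theta}=0$ and, pointwise,*

$$|g_{\theta,\eta}-g_{\theta',\eta'}|\lesssim\|\theta-\theta'\|+|\eta-\eta'|.$$

*Then, for $\delta\ge\delta_n=n^{-1/(2+\alpha)}$,*

$$\mathrm E\sup_{\theta\in B,\ \|\eta-\eta_\theta\|_2\le\delta}|\mathbb G_ng_{\theta,\eta}|\lesssim\delta^{1-\alpha/2}=\sqrt n\,\delta_n^2\,(\delta/\delta_n)^{1-\alpha/2}.$$

**Proof.** Lemma 3.4.2 of van der Vaart and Wellner (1996) states that, for a class $\mathscr G$ of functions with $P_0g^2<\delta^2$ and $|g|\le M$,

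$$\mathrm E\sup_{g\in\mathscr G}|\mathbb G_ng|\lesssim\mathcal J\Big(1+\frac{M\mathcal J}{\delta^2\sqrt n}\Big),\qquad\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\xi,\mathscr G)}\,\mathrm d\xi .$$

Our functions are uniformly bounded and satisfy $\|g_{\theta,\eta}\|_2\lesssim\|\eta-\eta_\theta\|_2$. A $\xi$-net for $B$ and $\xi$-brackets for $H$ give brackets of size $\lesssim\xi$ for the whole class, whose entropy is therefore $\lesssim\xi^{-\alpha}$. For $\delta_n\le\delta\le1$, apply the inequality with a fixed multiple of $\delta$. Then $\mathcal J\lesssim\delta^{1-\alpha/2}\le\delta^2\sqrt n$, which gives the result. For $\delta>1$, apply it to the whole class with a constant radius. □

The second method gives $\gamma=1$. It uses submodels $t\mapsto\boldsymbol\eta_t(\theta,\eta)\in H$, defined for $t$ within a fixed distance of $\theta$, with $\boldsymbol\eta_\theta(\theta,\eta)=\eta$. Put $\ell(t,\theta,\eta)=\log\mathrm{lik}(t,\boldsymbol\eta_t(\theta,\eta))$, and let $\dot\ell$ be its derivative with respect to $t$.

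**Lemma 3.3.** *Assume (2.2). Suppose that, for every $\theta\in B$, the supremum in (1.1) is attained at some $\hat\eta_\theta$, and that $t\mapsto\mathbb P_n\ell(t,\theta,\hat\eta_\theta)$ has a second derivative that is bounded in $(t,\theta)$ by a finite random variable. Then $R_n$ is Lipschitz on $B$, with constant*

$$A=\sup_{\theta\in B}\big\|\mathbb P_n\big(\dot\ell(\theta,\theta,\hat\eta_\theta)-\dot m_\theta\big)\big\|.$$

**Proof.** We have $\mathbb M_n(t)\ge\mathbb P_n\ell(t,\theta,\hat\eta_\theta)$, with equality at $t=\theta$. Subtract $Q_n$ and expand around $\theta$. For nearby $t,\theta\in B$ this gives

$$R_n(t)-R_n(\theta)\ge-A\|t-\theta\|-C_n\|t-\theta\|^2,$$

where $C_n$ is finite and does not depend on $(t,\theta)$. For arbitrary $t,\theta\in B$, divide the segment between them into $k$ equal parts, add the inequalities and let $k\to\infty$. The quadratic terms vanish in the limit. Finally, interchange $t$ and $\theta$. □

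## 4. A lower bound

The attraction of the observed profile information is that it can be computed from $\mathbb M_n$ without other knowledge of the model. We now show that no estimator of this kind improves on Corollary 2.2(i), even if it is non-linear and uses the entire function $\mathbb M_n$.

**Theorem 4.1.** *Fix $q\in\{1,2,\ldots,\infty\}$, $\gamma\in[0,1]$ and positive numbers $\rho_n\to0$. Let $T_n$ be arbitrary measurable functions of $(\mathbb M_n(\theta):\theta\in[-1,1])$. There is a sequence of models with $\Theta=[-1,1]$, whose likelihoods are probability densities, such that (2.1)–(2.3) hold with $b=1/2$ and with $P_0L^2$ and $\tilde I_0^{-1}$ bounded, $\hat\theta$ is consistent, and*

$$\liminf_{n\to\infty}\mathrm P\Big(|T_n-\tilde I_0|\ge\tfrac12\max(n^{-1/2},\varepsilon^*_n)\Big)\ge\tfrac14 .$$

**Proof.** We use Le Cam's two-point argument. Suppose that in two situations the values of $\tilde I_0$ differ by at least $\varepsilon$, and that the laws of $\mathbb M_n$ are at total variation distance $V$. Then the two probabilities of the event $|T_n-\tilde I_0|\ge\varepsilon/2$ sum to at least $1-V$. It suffices to construct one such pair for $\varepsilon=n^{-1/2}$ and one for $\varepsilon=\varepsilon_n^*$, both with $\limsup V\le1/2$. For each $n$ we then take the pair with the larger $\varepsilon$, and the member of this pair with the larger error probability.

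For the first pair, let $X$ be Poisson with mean $\mathrm e^\theta$, without nuisance parameter, and let $\theta_0$ be $0$ or $t=n^{-1/2}$. The conditions hold with $m_\theta$ the log-density and $R_n=0$. The values of $\tilde I_0$ differ by $\mathrm e^t-1\ge t$. The Kullback–Leibler divergence between the two samples is $n(\mathrm e^t-1-t)\to1/2$, so that $\limsup V\le1/2$ by Pinsker's inequality.

For the second pair, let $\omega=\rho_n^{-1/(q+2-\gamma)}$ if $q<\infty$, and $\omega=\log(1/\rho_n)$ if $q=\infty$. Put

$$a=\rho_n\omega^{-\gamma},\qquad\varepsilon=a\omega^2=\varepsilon_n^*,\qquad f(\theta)=a(1-\cos\omega\theta).$$

We take $n$ so large that $\omega\ge1$, $\varepsilon\le1$ and $\mathrm e^{3a}\le3/2$. For $1\le k\le q+2$,

$$|f^{(k)}|\le a\omega^k\le k!,\qquad|f(\theta)-f(\theta')|\le a\min(2,\omega|\theta-\theta'|)\le2\rho_n|\theta-\theta'|^\gamma.\tag{4.1}$$

The first bound holds because $a\omega^{q+2}=1$ if $q<\infty$, and $a\omega^k\le k!\,a\mathrm e^\omega\le k!$ if $q=\infty$.

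We shall place $f$ in the smooth part of the profile likelihood in one model, and in the excess in the other. For $j=0,1$, define

$$\sigma_j^2=1+j\varepsilon,\qquad\kappa_j(\theta)=(1-j)\big(\tfrac12\varepsilon\theta^2-f(\theta)\big),\qquad c_j(\theta)=\mathrm e^{a+jf(\theta)}-1.$$

Then $0\le\kappa_j(\theta)\le a\omega^4\theta^4/24$ and $0<c_j\le1/2$. Let $H$ be the set of step functions $\eta:[0,1]\to[-1,1]$ with at most $n$ jumps.

In model $j$ an observation is $X=(Y,S,Z)$, with $Y$ independent of $(S,Z)$. With probability $\mathrm e^{-\kappa_j(\theta)}$ the variable $Y$ is drawn from $N(\sigma_j^2\theta,\sigma_j^2)$, and otherwise it takes an extra value $*$. The variable $Z$ is uniform on $[0,1]$, and

$$\mathrm P(S=s\mid Z=z)=\tfrac12\big(1+s\,c_j(\theta)\eta(z)\big),\qquad s=\pm1 .$$

The true parameter is $(\theta_0,\eta_0)=(0,0)$, under which the value $*$ does not occur. As dominating measure we take $N(0,\sigma_j^2)$ plus a point mass at $*$ for $Y$, and the uniform distribution for $(S,Z)$. For real $y$ the density is

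$$\mathrm{lik}(\theta,\eta)(x)=\mathrm e^{m_\theta(y)}\big(1+s\,c_j(\theta)\eta(z)\big),\qquad m_\theta(y)=\theta y-\tfrac12(1+\varepsilon)\theta^2+(1-j)f(\theta).$$

Because $\kappa_j(\theta)=O(\theta^4)$, the model is differentiable in quadratic mean at $\theta=0$, with score $y$. The scores for $\eta$ are functions of $(s,z)$ and hence orthogonal to $y$. Thus $\tilde I_0=\sigma_j^2=-\ddot m_0$, and (2.1) holds. The two values of $\tilde I_0$ differ by $\varepsilon$. By (4.1), condition (2.2) holds with $L=|y|+3$.

The $Z_i$ are almost surely distinct, so that the likelihood is maximized over $H$ by any $\eta$ with $\eta(Z_i)=S_i$ for every $i$. Hence $R_n=a+jf$, and (2.3) follows from (4.1). Moreover, in both models,

$$\mathbb M_n(\theta)=\theta\bar Y_n-\tfrac12(1+\varepsilon)\theta^2+a+f(\theta).$$

This converges uniformly to $-\theta^2/2$ in probability, whence $\hat\theta$ is consistent. It is the same function of $\bar Y_n$ for $j=0$ and $j=1$. Therefore $V$ is at most the distance between $N(0,1)$ and $N(0,1+\varepsilon)$, which tends to zero. □

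These models also satisfy the conditions of Section 3. In the second pair $\eta_\theta=0$, and the functions $m_{\theta,\eta}=\log(1+s\,c_j(\theta)\eta(z))$ are bounded by a multiple of $\rho_n$. So (3.1) and (3.2) hold with $d_\theta(\eta)=c_j(\theta)\|\eta\|_2$, $\delta_n^2=\rho_n$ and $\nu=0$. If $\gamma=1$, then Lemma 3.3 applies to the submodels $\boldsymbol\eta_t(\theta,\eta)=\eta$, with $A\lesssim a\omega=\rho_n$.

For $\rho_n=n^{-2r}$, it follows that the rate $n^{-1/2}$ is attainable along all sequences of models in our class if and only if $r\ge(q+2-\gamma)/(4q)$ when $q<\infty$, and if and only if $r>1/4$ when $q=\infty$. For $q=\gamma=1$ and $r\le1/2$ the best rate is $n^{-r}$, so that additional smoothness is needed to improve on it. These are worst-case statements. A particular model may allow a better rate, and so may an estimator that uses the structure of the model.

## 5. Partially linear binary regression

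Let $X=(Y,\Delta,Z)$, where $\Delta\in\{0,1\}$ and

$$\mathrm P(\Delta=1\mid Y,Z)=F\big(\theta^{\mathrm T}Z+\eta(Y)\big).$$

Here $F$ is the logistic distribution function or the function $F(a)=1-\exp(-\mathrm e^a)$. We assume that $Z$ and $\eta_0$ are bounded, that $\mathrm E\,\mathrm{cov}(Z\mid Y)$ is positive definite, and that $\theta_0$ is interior to the compact set $\Theta$. The log-likelihood is $g(\theta^{\mathrm T}Z+\eta(Y),\Delta)$, where

$$g(a,\Delta)=\Delta\log F(a)+(1-\Delta)\log(1-F(a)).$$

Primes denote derivatives with respect to $a$. For both links $g$ is real-analytic in $a$, and $g''<0$.

For part of the next lemma we let $Y$ range over a compact interval and assume that, for a version of the conditional distribution and every function $f$ with Lipschitz constant one,

$$\big|\mathrm E(f(Z)\mid Y=y)-\mathrm E(f(Z)\mid Y=y')\big|\lesssim|y-y'|.\tag{5.1}$$

This holds, for instance, if $Y$ and $Z$ are independent. It also holds if $Z$ has a conditional density, relative to a finite measure, that is uniformly Lipschitz in $y$.

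**Lemma 5.1.** *(i) For a sufficiently small ball $B$ there are functions $\eta_\theta$, $\theta\in B$, with $\eta_{\theta_0}=\eta_0$ and*

$$\mathrm E_0\big[g'(\theta^{\mathrm T}Z+\eta_\theta(Y),\Delta)\mid Y\big]=0,\tag{5.2}$$

$$\mathrm E_0\big[g''(\theta^{\mathrm T}Z+\eta_\theta(Y),\Delta)\,(Z+\dot\eta_\theta(Y))\mid Y\big]=0.\tag{5.3}$$

*The functions $\eta_\theta$, $\dot\eta_\theta$ and $\ddot\eta_\theta$ are uniformly bounded. The functions $m_\theta=\log\mathrm{lik}(\theta,\eta_\theta)$ satisfy (2.1), and satisfy (2.2) with $q=\infty$ and constant $L$.*

*(ii) If $\eta_0$ is Lipschitz and (5.1) holds, then $\eta_\theta-\eta_0$ has Lipschitz constant $\lesssim\|\theta-\theta_0\|$, and $\dot\eta_\theta$ is Lipschitz, uniformly in $\theta\in B$.*

**Proof.** (i) Since $g'$ is affine in its second argument, the left side of (5.2) at $Y=y$, with $\eta_0(y)+w$ in place of $\eta_\theta(y)$, equals

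$$G_y(\theta,w)=\mathrm E\Big[g'\big(\theta^{\mathrm T}Z+\eta_0(y)+w,\ F(\theta_0^{\mathrm T}Z+\eta_0(y))\big)\Bigm|Y=y\Big].$$

The functions $G_y$ extend holomorphically to a common complex neighbourhood of $(\theta_0,0)$, on which they are uniformly bounded. By Cauchy's inequalities their first and second derivatives are uniformly bounded on a smaller neighbourhood. Furthermore $G_y(\theta_0,0)=0$, and $a_y=\partial_wG_y(\theta_0,0)$ is negative and bounded away from zero.

We can therefore choose first $\xi>0$ and then $b>0$, independently of $y$, with the following property. For complex $\theta$ with $\|\theta-\theta_0\|<3b$, the map $w\mapsto w-G_y(\theta,w)/a_y$ sends the disc $|w|\le\xi$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $w_y(\theta)$ is the uniform limit of the iterates started at zero. It is thus holomorphic in $\theta$, measurable in $y$, real for real $\theta$ and zero at $\theta_0$.

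Put $\eta_\theta(y)=\eta_0(y)+w_y(\theta)$. Then (5.2) holds, and differentiation gives (5.3). The bounds on the derivatives of $\eta_\theta$ and $m_\theta$ follow from Cauchy's inequalities on discs of radius $b$.

To verify (2.1), note that

$$\dot m_\theta=g'\,(Z+\dot\eta_\theta),\qquad\ddot m_\theta=g''\,(Z+\dot\eta_\theta)(Z+\dot\eta_\theta)^{\mathrm T}+g'\,\ddot\eta_\theta .$$

At $\theta_0$ we have $\mathrm E_0(g'\mid Y,Z)=0$ and $\mathrm E_0(g''\mid Y,Z)=-\mathrm E_0(g'^2\mid Y,Z)$. Thus (5.3) shows that $\dot m_{\theta_0}$ is orthogonal to all nuisance scores $g'u(Y)$. It differs from the score $g'Z$ for $\theta$ by such a score, and hence is the efficient score function. It has mean zero, and $-P_0\ddot m_{\theta_0}=P_0\dot m_{\theta_0}\dot m_{\theta_0}^{\mathrm T}=\tilde I_0$. This matrix is bounded below by a positive multiple of $\mathrm E\,\mathrm{cov}(Z\mid Y)$.

(ii) The integrand in $G_y$ is Lipschitz in $y$ and in $Z$. By (5.1), $|G_y-G_{y'}|\lesssim|y-y'|$ uniformly on the complex neighbourhood. Since $G_{y'}(\theta,w_{y'}(\theta))=0$, the contraction property gives

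$$|w_y(\theta)-w_{y'}(\theta)|\le2\,|G_y(\theta,w_{y'}(\theta))|/|a_y|\lesssim|y-y'|.$$

By Cauchy's inequality, $\|\dot w_y(\theta)-\dot w_{y'}(\theta)\|\lesssim|y-y'|$ on $B$. This is the assertion on $\dot\eta_\theta$. Integration from $\theta_0$ to $\theta$ gives the assertion on $\eta_\theta-\eta_0$. □

**Theorem 5.2.** *In the model of this section, let $H$ be a uniformly bounded class that contains $\eta_\theta$ for all $\theta$ near $\theta_0$, with $\log N_{[\,]}(\xi,H)\lesssim\xi^{-\alpha}$ for some $0<\alpha<2$. Then $\hat\theta$ is consistent, and (2.1)–(2.3) hold with $q=\infty$, $\gamma=0$ and $\rho_n=n^{-2/(2+\alpha)}$. Consequently, $\hat I_n(\check\theta)$ with the tuning (2.10) satisfies (2.4).*

**Proof.** Shrink $B$ so that $\eta_\theta\in H$ for every $\theta\in B$. Expand $g$ to second order around $\theta^{\mathrm T}Z+\eta_\theta(Y)$. The linear term has mean zero by (5.2), and $g''$ is bounded away from zero on compact sets. This gives (3.1) with $d_\theta(\eta)=\|\eta-\eta_\theta\|_2$. Lemma 3.2, applied to $m_{\theta,\eta}$, gives (3.2) with $\delta_n=n^{-1/(2+\alpha)}$. Now (2.3) follows from Theorem 3.1.

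The log-likelihoods indexed by $\Theta\times H$ have finite bracketing numbers, and hence satisfy a uniform law of large numbers. Expansion around the true parameter gives

$$P_0\log\frac{\mathrm{lik}(\theta,\eta)}{\mathrm{lik}(\theta_0,\eta_0)}\lesssim-\mathrm E\big((\theta-\theta_0)^{\mathrm T}Z+(\eta-\eta_0)(Y)\big)^2\lesssim-\|\theta-\theta_0\|^2 .$$

Thus $\hat\theta$ is consistent. Apply Corollary 2.2(ii) with $r=1/(2+\alpha)>1/4$. □

As an example, let $Y\in[0,1]$, assume (5.1), and let $H$ consist of the functions whose supremum norm and Lipschitz constant are at most $K$. Then $\alpha=1$. If both bounds are strict for $\eta_0$, then Lemma 5.1 shows that $\eta_\theta\in H$ for $\theta$ near $\theta_0$. It does not matter whether the constraints are active at $\hat\eta_\theta$, because no submodel through $\hat\eta_\theta$ is used. For the same reason, the theorem does not require $H$ to be convex.

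## 6. Cox's model with current status data

Let a survival time $T$ have conditional cumulative hazard function $\mathrm e^{\theta^{\mathrm T}Z}\Lambda$ given $Z$. Let $Y\in[\sigma,\tau]$ be an observation time that is independent of $T$ given $Z$. We observe $X=(Y,\Delta,Z)$, where $\Delta=1\{T\le Y\}$. This is the model of Section 5 with $F(a)=1-\exp(-\mathrm e^a)$ and $\eta=\log\Lambda$. The nuisance parameter $\Lambda$ ranges over the set $H$ of all non-decreasing cadlag functions from $[\sigma,\tau]$ to $[0,K]$.

We keep the assumptions of Section 5 on $Z$ and $\Theta$, and assume (5.1). We also assume that $\Lambda_0(\sigma)>0$, that $\Lambda_0(\tau)<K$, and that $\Lambda_0$ has a continuous, strictly positive derivative on $[\sigma,\tau]$. Compared with Murphy and van der Vaart (1999, Section 4), we have added the positivity of this derivative, and (5.1) takes the place of their smoothness condition on the least favourable direction.

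**Theorem 6.1.** *Under these assumptions $\hat\theta$ is consistent, and (2.1)–(2.3) hold with $q=\infty$, $\gamma=1$ and $\rho_n=n^{-2/3}$. In particular, (2.4) holds for $\hat I_n(\hat\theta)$ with the tuning (2.10). It also holds for the five-point estimator, given in the directions $v$ of Section 2 by*

$$v^{\mathrm T}\hat I_n(\hat\theta)v=\frac{\mathbb M_n(\hat\theta+2hv)-16\,\mathbb M_n(\hat\theta+hv)+30\,\mathbb M_n(\hat\theta)-16\,\mathbb M_n(\hat\theta-hv)+\mathbb M_n(\hat\theta-2hv)}{12h^2},$$

*whenever $n^{1/6}h\to\infty$ and $n^{1/8}h\to0$.*

**Proof.** Put $\Lambda_\theta=\exp\eta_\theta$, with $\eta_\theta$ as in Lemma 5.1. This lemma gives (2.1) and (2.2). It also shows that, after shrinking $B$, there is a $\kappa>0$ such that every $\Lambda_\theta$ takes its values in $[\kappa,K-\kappa]$ and has difference quotients at least $\kappa$. In particular, $\Lambda_\theta\in H$. The likelihood is continuous in the vector $(\Lambda(Y_1),\ldots,\Lambda(Y_n))$, which ranges over a compact set. Hence a maximizer $\hat\Lambda_\theta$ exists for every $\theta$.

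We first show that

$$\sup_{\theta\in B}\|\hat\Lambda_\theta-\Lambda_\theta\|_2=O_P(n^{-1/3}).\tag{6.1}$$

A uniformly bounded class of monotone functions has bracketing entropy $\lesssim1/\xi$ under every probability measure (van der Vaart and Wellner 1996, Theorem 2.7.5). The first paragraph of the proof of Theorem 5.2 therefore verifies (3.1) and (3.2), with $\delta_n=n^{-1/3}$, for the class $\{\log\Lambda:\Lambda\in H,\ \Lambda\ge\kappa/2\}$.

Since $\hat\Lambda_\theta$ may vanish, we use the familiar device of passing to a midpoint (compare Patilea 2001). The function $\bar\Lambda_\theta=(\hat\Lambda_\theta+\Lambda_\theta)/2$ belongs to $H$ and is at least $\kappa/2$. The log-likelihood is concave in $\Lambda$, so that $\mathbb P_n\log\mathrm{lik}(\theta,\bar\Lambda_\theta)\ge\mathbb P_nm_\theta$. By Theorem 3.1, $\sup_\theta\|\log\bar\Lambda_\theta-\eta_\theta\|_2=O_P(n^{-1/3})$, and (6.1) follows.

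Next we construct submodels. We follow Huang (1996) and Murphy and van der Vaart (1999), but let the direction depend on $\theta$. For $u\in\mathbb R$, let $y_\theta(u)$ be the point of $[\sigma,\tau]$ at which $\Lambda_\theta$ is closest to $u$. This function is non-decreasing and has Lipschitz constant at most $1/\kappa$. If $\|\Lambda_\theta-\Lambda_{\theta'}\|_\infty\le\xi$, then $y_\theta(u-\xi)\le y_{\theta'}(u)\le y_\theta(u+\xi)$, so that it is Lipschitz in $\theta$ as well. Define

$$k_\theta(u)=\dot\eta_\theta\big(y_\theta(u)\big)\,\min\big(1,(K-u)/\kappa\big),\qquad0\le u\le K.$$

By Lemma 5.1, $k_\theta(u)$ is bounded and Lipschitz in $(\theta,u)$. Moreover $k_\theta\circ\Lambda_\theta=\dot\eta_\theta$ and $k_\theta(K)=0$.

For $t$ within a fixed distance of $\theta$, the map $u\mapsto u\exp\{(t-\theta)^{\mathrm T}k_\theta(u)\}$ is Lipschitz, has a positive derivative almost everywhere, and fixes $0$ and $K$. Hence

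$$\boldsymbol\Lambda_t(\theta,\Lambda)=\Lambda\exp\{(t-\theta)^{\mathrm T}k_\theta(\Lambda)\}$$

belongs to $H$ whenever $\Lambda$ does.

We have $g'(a,\Delta)=\psi(\mathrm e^a,\Delta)$, where

$$\psi(u,\Delta)=\frac{\Delta u}{\mathrm e^u-1}-(1-\Delta)u$$

is smooth on $[0,\infty)$, including the point $0$. The score of the submodel at $t=\theta$ is

$$s_{\theta,\Lambda}(X)=\psi\big(\mathrm e^{\theta^{\mathrm T}Z}\Lambda(Y),\Delta\big)\,\big(Z+k_\theta(\Lambda(Y))\big),$$

and the second derivative in $t$ is uniformly bounded. If $\hat\Lambda_\theta(Y_i)=0$, then necessarily $\Delta_i=0$, and the $i$th term of the log-likelihood vanishes along the submodel, in agreement with this formula. By Lemma 3.3, condition (2.3) now reduces to

$$\sup_{\theta\in B}\big\|\mathbb P_n(s_{\theta,\hat\Lambda_\theta}-\dot m_\theta)\big\|=O_P(n^{-2/3}).\tag{6.2}$$

The coordinates of $s_{\theta,\Lambda}-\dot m_\theta$ vanish at $\Lambda=\Lambda_\theta$ and are uniformly Lipschitz in $(\theta,\Lambda(Y))$. By (6.1) and Lemma 3.2 with $\alpha=1$,

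$$\sup_{\theta\in B}\big\|(\mathbb P_n-P_0)(s_{\theta,\hat\Lambda_\theta}-\dot m_\theta)\big\|=O_P(n^{-1/2}n^{-1/6})=O_P(n^{-2/3}).$$

To bound the mean, fix $\theta$ and $y$, write $u_*=\Lambda_\theta(y)$, and put

$$\Phi(u)=\mathrm E_0\big[\psi(\mathrm e^{\theta^{\mathrm T}Z}u,\Delta)\mid Y=y\big],\qquad\Psi(u)=\mathrm E_0\big[\psi(\mathrm e^{\theta^{\mathrm T}Z}u,\Delta)(Z+\dot\eta_\theta(y))\mid Y=y\big].$$

These functions have uniformly bounded first and second derivatives on $[0,K]$. Equations (5.2) and (5.3) state that $\Phi(u_*)=0$ and $u_*\Psi'(u_*)=0$. For $u=\Lambda(y)$,

$$\mathrm E_0(s_{\theta,\Lambda}-\dot m_\theta\mid Y=y)=\Psi(u)-\Psi(u_*)+\Phi(u)\big(k_\theta(u)-k_\theta(u_*)\big).$$

The norm of the right side is bounded by a multiple of $(u-u_*)^2$. Integration over $y$ gives

$$\|P_0(s_{\theta,\Lambda}-\dot m_\theta)\|\lesssim\|\Lambda-\Lambda_\theta\|_2^2,\qquad\theta\in B,\ \Lambda\in H.$$

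This is a no-bias condition that holds at every point of the curve. Together with (6.1) it completes the proof of (6.2).

It remains to prove consistency. The log-likelihood is jointly concave in $(\theta,\log\Lambda)$, and $H$ is closed under weighted geometric means. Thus $\mathbb M_n$ is concave on $\mathbb R^p$. For every small $\xi>0$, conditions (2.1)–(2.3) imply that, with probability tending to one, $\mathbb M_n(\theta)<\mathbb M_n(\theta_0)$ on the sphere $\|\theta-\theta_0\|=\xi$. By concavity the same inequality holds outside the sphere. Hence $\hat\theta$ is consistent.

The assertions on $\hat I_n(\hat\theta)$ follow from Theorem 2.1(iii). Under (2.10) we have $\varepsilon_n=O(n^{-2/3}(\log n)^2)$. For the five-point estimator take $q=4$ and $N=2$, so that $\varepsilon_n=h^4+n^{-2/3}/h=o(n^{-1/2})$. □

For example, with $h=n^{-2/15}$ the five-point estimator differs from $J_n$ by $O_P(n^{-8/15})$. With the tuning of Corollary 2.2(i) the difference is $O_P(n^{-2/3}\log n)$.

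## References

Andresen, A. and Spokoiny, V. (2014) Critical dimension in profile semiparametric estimation. *Electron. J. Statist.*, **8**, 3077–3125.

Cheng, G. (2013) How many iterations are sufficient for efficient semiparametric estimation? *Scand. J. Statist.*, **40**, 592–618.

Cheng, G. and Kosorok, M.R. (2008a) Higher order semiparametric frequentist inference with the profile sampler. *Ann. Statist.*, **36**, 1786–1818.

Cheng, G. and Kosorok, M.R. (2008b) General frequentist properties of the posterior profile distribution. *Ann. Statist.*, **36**, 1819–1853.

Efron, B. and Hinkley, D.V. (1978) Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information (with discussion). *Biometrika*, **65**, 457–487.

Hirose, Y. (2016) On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. *Bernoulli*, **22**, 589–614.

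Hong, H., Mahajan, A. and Nekipelov, D. (2015) Extremum estimation and numerical derivatives. *J. Econometrics*, **188**, 250–263.

Huang, J. (1996) Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.*, **24**, 540–568.

Murphy, S.A. and van der Vaart, A.W. (1999) Observed information in semi-parametric models. *Bernoulli*, **5**, 381–412.

Murphy, S.A. and van der Vaart, A.W. (2000) On profile likelihood. *J. Amer. Statist. Assoc.*, **95**, 449–465.

Patilea, V. (2001) Convex models, MLE and misspecification. *Ann. Statist.*, **29**, 94–123.

Severini, T.A. and Wong, W.H. (1992) Profile likelihood and conditionally parametric models. *Ann. Statist.*, **20**, 1768–1802.

Slud, E.V. and Vonta, F. (2005) Efficient semiparametric estimators via modified profile likelihood. *J. Statist. Plann. Inference*, **129**, 339–367.

Stechkin, S.B. (1967) Best approximation of linear operators. *Math. Notes*, **1**, 91–99.

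van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer-Verlag.

Zeng, D., Mao, L. and Lin, D.Y. (2016) Maximum likelihood estimation for semiparametric transformation models with interval-censored data. *Biometrika*, **103**, 253–271.
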